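# Conflict-Free Pareto Front Exploration in Multi-Objective Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-Chebyshev multi-hypergradient descent (WC-MHGD) is designed both to converge and to explore the Pareto front as the preference varies. Its convergence analysis requires every step to improve every objective. We ask how much of the front can be explored under this requirement when the objectives are strongly convex with condition number $\kappa$.

Measure the distance from the initial point to the Pareto set in diameters of that set. At distance $\sqrt\kappa$, every Pareto point is already at least as good as the initial point in all objectives. We show that reaching every Pareto point without ever worsening an objective requires, in the worst case, distance $e^{\Theta(\sqrt\kappa)}$, even for two objectives. With sufficiently many objectives, and no more objectives than variables, the threshold is $\sqrt\kappa\,e^{\pi\sqrt\kappa/4}$ up to absolute constants. Below the threshold, a conflict-free path may exist and still take exponentially many oracle calls to find. For WC-MHGD itself, within the regime of its analysis, no distance suffices.

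## 1 Introduction

**1) Background and motivation:** Multi-objective bilevel learning (MOBL) concerns $S$ upper-level objectives that share one lower-level problem:
$$
\min_{x\in\mathbb R^p}\Phi(x)=[\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x)=f^{(s)}(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).
$$
Zhang et al. (2025) introduced WC-MHGD for this problem. Given a preference $r$ in the simplex and estimated hypergradients $\hat\nabla\Phi(x_k)$, it computes
$$
\lambda_k\in\arg\min_{\lambda\ge0,\ \mathbf 1^\top\lambda=1}\ \|\hat\nabla\Phi(x_k)(r\odot\lambda)\|^2-u\,\lambda^\top(r\odot\Phi(x_k)).
$$
It then sets $d_k=\hat\nabla\Phi(x_k)(r\odot\lambda_k)$ and $x_{k+1}=x_k-\beta d_k$.

The two goals of the method rest on different facts. Exploration is motivated by the fact that the minimizers of $\max_s r_s\phi_s$ trace the weak Pareto front. Convergence is derived from a minimum-norm lemma, which states that for sufficiently small $u$,
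$$
\|d_k\|^2\le 2r_{\max}\langle d_k,\hat\nabla\phi_s(x_k)\rangle\qquad\text{for all }s. \tag{1}
$$
Under (1), no objective increases, apart from the effect of estimation error. This leads to our question:

> *How much of the Pareto front can be explored by steps that obey the minimum-norm condition?*

One limit is obvious: such steps cannot reach a point that is worse than $x_0$ in some objective. This limit disappears when the initial model is poor in every objective, as it usually is in training. One might therefore expect that, for convex problems, a moderately distant $x_0$ makes the whole front available. We show that this is false and determine the distance that is needed.

**2) Technical challenges:** **First**, a path that improves all objectives and ends at $x^*$ must stay *outside* every set $\{\phi_s<\phi_s(x^*)\}$. Reachability is thus a nonconvex question even for convex objectives, and a lower bound must exclude every possible detour. **Second**, a path can go around a single convex level set at a cost polynomial in $\kappa$. An exponential bound with two objectives requires each of them to obstruct the path repeatedly, at many scales.

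**3) Main contributions:**

- We give two quadratics on which all runs of WC-MHGD obeying (1) explore a vanishing part of the front as $x_0$ moves away, whatever the preferences (Theorem 2).

- We determine the *exploration radius* $R$, the relative distance beyond which the whole front is reachable by conflict-free paths. For $2\le S\le p$,
$$
c\sqrt\kappa\,e^{a_S\sqrt\kappa}\le R\le 200\sqrt\kappa\,e^{\pi\sqrt\kappa/4},\qquad a_S=\max\Big\{\frac1{20},\ \frac\pi4-C\frac{\log^2S}{S^2}\Big\},
$$
where $c,C>0$ are absolute constants. For $p<S$, the radius is infinite (Corollary 6). The upper bound comes from an explicit algorithm.

- We show that finding a conflict-free path can take $e^{\Omega(p/\kappa)}$ oracle calls, even when one exists and its endpoint is known (Theorem 7).

- We identify two cases in which a polynomial distance suffices: quadratic objectives with $p\ge2S$, and random initialization with $p\gg\kappa S$ (Proposition 8).

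## 2 Related Work

Common descent directions go back to Mukai (1980), Fliege and Svaiter (2000), and Désidéri (2012). For convex objectives, Attouch, Garrigos, and Goudou (2014) show that the associated flow converges to a weak Pareto point. Quinton and Rey (2024) and Hu, Ho, and Yu (2026) analyze more general non-conflicting directions. These results concern convergence to some solution, not the set of solutions that can be reached.

Among preference-guided methods, Mahapatra and Rajan (2020) allow controlled ascent because descent alone may miss the preferred point. Our lower bounds show that ascent can be unavoidable even when that point improves on $x_0$ by an exponentially large margin.

The closest earlier work is in mathematical economics, under the names *neutrality* and *accessibility* (Champsaur 1976; Schecter 1977; Cornet 1983). Under hypotheses specific to economies, these papers show that Pareto optima preferred to the initial allocation can be reached by processes that harm no agent. We are not aware of a quantitative counterpart for smooth strongly convex objectives.

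We borrow three ideas. The angle between a gradient and the direction from the minimizer is controlled as in the Kantorovich inequality. Nested convex sets have been used to force the gradient curves of one function to spiral (Daniilidis, Ley, and Sabourau 2010; Bolte and Pauwels 2022), whereas we must constrain every descent path. Hiding a spike on a ball is a standard device in oracle lower bounds for convex bodies (see Brieden et al. 1998).

## 3 Conflict-Free Exploration: A Primer

**1) Problem class:** Each $\phi_s$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Thus $\kappa$ refers here to the upper-level objectives, not to $g$. The Pareto set $\mathcal P$ consists of the minimizers of convex combinations of the $\phi_s$. It contains the minimizer $c_s$ of each $\phi_s$. We write $\Delta=\operatorname{diam}\mathcal P$.

If $\operatorname{dist}(x_0,\mathcal P)\ge\sqrt\kappa\Delta$, then every $x^*\in\mathcal P$ satisfies
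$$
\phi_s(x^*)\le\phi_s(c_s)+L\Delta^2/2\le\phi_s(x_0)\qquad\text{for all }s.
$$

Every such family is an MOBL problem, with $g(x,y)=\frac12\|y-x\|^2$ and $f^{(s)}(x,y)=\phi_s(y)$. Zhang et al. also assume that $f^{(s)}$ is Lipschitz. This holds on the bounded sublevel sets that contain all our paths.

**2) Descent paths:**

**Definition (Reachability).** A continuous path $x:[0,1]\to\mathbb R^p$ is an *$\eta$-descent path* if $\phi_s(x(b))\le\phi_s(x(a))+\eta$ for all $s$ and all $a\le b$. When $\eta=0$, we call it a *descent path* and say that $x(1)$ is *reachable* from $x(0)$.

**Definition (Exploration Radius).** $R(S,p,\kappa)$ is the infimum of all $R$ with the following property: in every instance, all of $\mathcal P$ is reachable from every $x_0$ with $\operatorname{dist}(x_0,\mathcal P)\ge R\Delta$.

**3) From steps to paths:** Write $h_k=x_k-x_{k+1}$. We call a step *conflict-free* if
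$$
L\|h_k\|^2\le\langle h_k,\nabla\phi_s(x_k)\rangle\qquad\text{for all }s. \tag{2}
$$
We call a run of WC-MHGD *compliant* if every iteration satisfies (1) and $\beta\le1/(2(1+L)r_{\max})$. The convergence proofs of Zhang et al. use both conditions. We allow $r$, $u$ and $\beta$ to change between iterations.

**Lemma 1.** *The polygon traced by conflict-free steps is a descent path. The polygon traced by $K$ iterations of a compliant run, with hypergradient errors at most $\delta$, is a $(K\delta^2/4)$-descent path.*

## 4 The Proposed Turn-and-Land Algorithm

### 4.1 Preliminaries

At a point $x^*\in\mathcal P$, the hypergradients are linearly dependent. Hence, for $p\ge S$, the subspace
$$
V(x^*)=\{v:\langle\nabla\phi_s(x^*),v\rangle=0\text{ for all }s\}
$$
is nonzero. By convexity, all objectives decrease as one approaches $x^*$ along a ray parallel to $V(x^*)$. Let $\alpha\in[0,\pi/2]$ be the angle between $x_0-x^*$ and $V(x^*)$.

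It remains to get onto such a ray. Far from $\mathcal P$, a step may deviate from the inward radial direction by an angle of about $2/\sqrt\kappa$ and still improve every objective. The algorithm therefore follows an approximate logarithmic spiral until it has turned through the angle $\alpha$.

### 4.2 The Algorithm

**Algorithm 1 (Turn-and-Land).** *Input:* $x_0$, a target $x^*\in\mathcal P$, $\kappa$ and $\Delta$.

1. Choose a unit vector $v\in V(x^*)$ at angle $\alpha$ to $x_0-x^*$. Set $\tau=1/(40\kappa^{3/2})$.
2. *Turning.* While the angle $\alpha_k$ between $x_k-x^*$ and $v$ is positive:
   - Let $\rho_k=\|x_k-x^*\|$ and $e=(x_k-x^*)/\rho_k$.
   - Let $e^\perp$ be the unit vector in $\operatorname{span}\{e,v\}$ orthogonal to $e$ with $\langle e^\perp,v\rangle>0$.
   - Update $x_{k+1}=x_k-\tau\rho_k(e-b_ke^\perp)$, where
$$
\gamma_k=\max\Big\{\frac1{2\sqrt\kappa},\frac{12\sqrt\kappa\Delta}{\rho_k}\Big\},\qquad b_k=\min\Big\{\frac{2(1-\gamma_k)}{\sqrt\kappa},\frac{1-\tau}{\tau}\tan\alpha_k\Big\}.
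$$
3. *Landing.* From then on, update $x_{k+1}=x_k-(x_k-x^*)/\kappa$.

The algorithm differs from WC-MHGD in two ways.

**1)** It is a planning method. The target, for example the Chebyshev solution for $r$, is computed beforehand by a solver that need not descend. Once $x^*$ and its hypergradients are known, no further oracle calls are made.

**2)** Its steps may leave the cone spanned by the current hypergradients. Theorem 2 shows why this is needed.

## 5 Reachability Analysis

In the lower bounds, $p\ge2$, $\mu=1$, and $x=(t,z)\in\mathbb R\times\mathbb R^{p-1}$. The Pareto set is always the unit segment
$$
\mathcal P_0=\{(t,0):-1\le t\le0\}.
$$

**1) Exploration by WC-MHGD:**

**Theorem 2 (Collapse of the Preference Sweep).** *Let $\kappa>1$ and*
$$
\phi_1=\tfrac12(t+1)^2+\tfrac\kappa2\|z\|^2,\qquad \phi_2=\tfrac12t^2+\tfrac\kappa2\|z\|^2.
$$
*Every compliant run that starts with $t_0>0$ and has hypergradient errors at most $\delta\le1$ satisfies*
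$$
t_K\ge-\sqrt\kappa\,\|z_0\|\,(1+t_0/2)^{-\kappa}-2\delta\sqrt K .
$$

The Chebyshev solutions $t=-\sqrt{r_1}/(\sqrt{r_1}+\sqrt{r_2})$, $z=0$, cover $\mathcal P_0$. Yet if $x_0$ moves to distance $\rho$ along any ray with $t>0$, exact compliant runs explore a part of length only $O(\rho^{1-\kappa})$. Rays with $t<0$ behave symmetrically. A run with a large fixed $u$ can do better only by ceasing to be compliant.

**2) The exploration radius:** We now allow arbitrary directions.

**Theorem 3 (Sufficient Distance).** *Let $p\ge S$, $x^*\in\mathcal P$, and*
$$
\|x_0-x^*\|\ge200\sqrt\kappa\,e^{\alpha\sqrt\kappa/2}\,\Delta .
$$
*Then all steps of Algorithm 1 are conflict-free. Moreover, for $\epsilon\in(0,1)$, we have $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ whenever $k\ge113\kappa^2+\kappa\log(1/\epsilon)$. In particular, $x^*$ is reachable.*

An exponential distance is necessary already for two objectives. This remains true if objectives may temporarily increase.

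**Theorem 4 (Two Objectives).** *For every $\kappa\ge769$ and $p\ge2$, there are two objectives with Pareto set $\mathcal P_0$ and a point $x_0$ with*
$$
\operatorname{dist}(x_0,\mathcal P_0)\ge\tfrac1{120}\sqrt\kappa\,e^{\sqrt\kappa/20}
$$
*such that, for $0\le\eta\le\kappa/100$, every $\eta$-descent path from $x_0$ stays in $\{t\ge-\sqrt{(4+2\eta)/\kappa}\}$.*

Thus descent paths reach at most a fraction $2/\sqrt\kappa$ of the Pareto set. By Lemma 1, the theorem also covers inexact lower-level solutions. With more objectives, the exponent approaches that of Theorem 3.

**Theorem 5 (Many Objectives).** *Let $\kappa\ge5$, $p\ge2$, $S=m+2\ge122$, and $\xi=12\log m/m$. There are $S$ objectives with Pareto set $\mathcal P_0$ and the following property. If $t_0=\|x_0\|\sin\alpha$ for some $\alpha\in[0,\pi/2]$ and*
$$
\|x_0\|\le\tfrac17\sqrt\kappa\,e^{(1-2\xi^2)\alpha\sqrt\kappa/2},
$$
*then every descent path from $x_0$ stays in $\{t\ge-1/2\}$.*

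**Corollary 6 (Exploration Radius).** *If $p<S$, then $R(S,p,\kappa)=\infty$. There are absolute constants $c,C>0$ such that, for $2\le S\le p$ and $\kappa\ge1$,*
$$
c\sqrt\kappa\,e^{a_S\sqrt\kappa}\le R(S,p,\kappa)\le200\sqrt\kappa\,e^{\pi\sqrt\kappa/4},\qquad a_S=\max\Big\{\frac1{20},\frac\pi4-C\frac{\log^2S}{S^2}\Big\}.
$$
*If in addition $S\ge\kappa^{1/4}\log\kappa$, then $R(S,p,\kappa)=\Theta(\sqrt\kappa\,e^{\pi\sqrt\kappa/4})$.*

**3) Oracle complexity below the radius:** An oracle call returns the values of $g$ and all $f^{(s)}$ at one point, together with all derivatives that exist there. Calls may be made anywhere.

**Theorem 7 (Finding a Descent Path).** *For $\kappa>1$ and $p\ge2$, there is a distribution over pairs of objectives with Pareto set $\mathcal P_0$ such that:*

1. *In every instance, all of $\mathcal P_0$ is reachable from $x_0=(\sqrt\kappa,0)$.*
2. *Any randomized algorithm making $N$ calls outputs a descent path from $x_0$ to $\{t<-3/\sqrt\kappa\}$ with probability at most $(N+1)e^{-(p-1)/(2\kappa)}$.*

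**4) When a polynomial distance suffices:**

**Proposition 8.**

*(a) Fix $\bar x,x^*\in\mathcal P$. Draw $x_0$ uniformly from a sphere about $\bar x$ of radius $\rho\ge500\sqrt\kappa\Delta$. Then $x^*$ is reachable with probability at least $1-\kappa S/p$.*

*(b) If the objectives are quadratic and $p\ge2S$, then all of $\mathcal P$ is reachable whenever $\operatorname{dist}(x_0,\mathcal P)\ge4\kappa\sqrt{\log(3\kappa)}\,\Delta$. Distance $(\kappa-1)\Delta$ does not suffice, even for $S=2$.*

Both parts apply to the instance of Theorem 2 in high dimension. There the front is reachable, but compliant runs do not follow the paths that reach it.

## 6 Conclusion

The minimum-norm condition that drives the convergence analysis of WC-MHGD also limits its exploration. This limit applies to every conflict-free method: in the worst case, full exploration requires a starting distance of $e^{\Theta(\sqrt\kappa)}$ diameters. We have not determined the exact constant in the exponent for a fixed number of objectives. We also leave open whether the upper bound can be attained without computing the target in advance.

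## References

- Attouch, H.; Garrigos, G.; Goudou, X. 2014. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. arXiv:1406.1694.
- Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Bolte, J.; Pauwels, E. 2022. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*
- Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. 1998. Approximation of diameters: randomization doesn't help. *FOCS*.
- Champsaur, P. 1976. Neutrality of planning procedures in an economy with public goods. *Rev. Econ. Stud.*
- Cornet, B. 1983. Neutrality of planning procedures. *J. Math. Econ.*
- Daniilidis, A.; Ley, O.; Sabourau, S. 2010. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*
- Désidéri, J.-A. 2012. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*
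- Fliege, J.; Svaiter, B. F. 2000. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*
- Hu, Z.; Ho, K.; Yu, Y. 2026. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.
- Mahapatra, D.; Rajan, V. 2020. Multi-task learning with user preferences: gradient descent with controlled ascent in Pareto optimization. *ICML*.
- Mukai, H. 1980. Algorithms for multicriterion optimization. *IEEE Trans. Automat. Control*.
- Quinton, P.; Rey, V. 2024. Jacobian descent for multi-objective optimization. arXiv:2406.16232.
- Schecter, S. 1977. Accessibility of optima in pure exchange economies. *J. Math. Econ.*
- Zhang, Z.; Liu, Z.; Zhang, X.; Chen, W.-Y.; Yang, J.; Liu, J. 2025. Multi-objective bilevel learning. arXiv:2511.07824.

## Appendix: Theoretical Proofs

We use two facts about the hard instances.

First, for a nonempty closed convex set $Z$, the function $\frac12\operatorname{dist}^2(\cdot,Z)$ is convex with a $1$-Lipschitz gradient. Hence all objectives below have $\mu=1$ and $L=\kappa$.

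Second, suppose that all objectives are even in $z$, that one is minimized at $(-1,0)$, and that the others are minimized at the origin. The unique minimizer of any convex combination then has $z=0$, and it follows that $\mathcal P=\mathcal P_0$.

### A.1 Proof of Lemma 1

For $a\in[0,1]$,
$$
\frac{d}{da}\phi_s(x_k-ah_k)\le-\langle h_k,\nabla\phi_s(x_k)\rangle+L\|h_k\|^2 .
$$
Under (2), this is nonpositive. In a compliant run, $h_k=\beta d_k$ satisfies $(1+L)\|h_k\|^2\le\langle h_k,\hat\nabla\phi_s(x_k)\rangle$. The derivative is then at most $\delta\|h_k\|-\|h_k\|^2\le\delta^2/4$. Integrating proves both claims. ∎

### A.2 Proof of Theorem 2

Each step, and each initial portion of a step, is a nonnegative combination of the two estimated hypergradients. Its total weight is $w\le\beta r_{\max}<1/\kappa$. It therefore maps $(t,z)$ to a point $(t',z')$ with
$$
t'+1+\delta\ge(1-w)(t+1+\delta),\qquad \|z'\|-\delta/\kappa\le(1-\kappa w)(\|z\|-\delta/\kappa).
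$$
We may assume that the polygon meets $\{t=0\}$. Let $Q$ be the product of the factors $1-w$ up to the first such point. The first inequality gives
$$
Q\le\frac{1+\delta}{1+\delta+t_0}\le\frac1{1+t_0/2}.
$$
Since $1-\kappa w\le(1-w)^\kappa$, the second gives $\|z\|\le\delta/\kappa+Q^\kappa\|z_0\|$ at that point. There $\phi_2=\frac\kappa2\|z\|^2$, so Lemma 1 yields
$$
t_K^2\le2\phi_2(x_K)\le\kappa\|z\|^2+K\delta^2/2 .
$$
Taking square roots proves the claim. ∎

### A.3 Proof of Theorem 3

**Step 1: Turning steps are conflict-free while $\rho_k\ge24\sqrt\kappa\Delta$.** In this range $\gamma_k\le1/2$ and $0\le b_k\le2/\sqrt\kappa$. We drop the index $k$.

The function $\phi_s-\frac{L+\mu}4\|\cdot\|^2$ has an $\frac{L-\mu}2$-Lipschitz gradient. Therefore
$$
\Big\|\nabla\phi_s(x)-\frac{L+\mu}2(x-c_s)\Big\|\le\frac{L-\mu}2\|x-c_s\| .
$$
Write $x-c_s=\rho'e+\zeta$ with $\zeta\perp e$. Since $\|x^*-c_s\|\le\Delta$, we have $\|\zeta\|\le\Delta$ and $\rho'\ge\rho/2\ge\sqrt\kappa\Delta$. It follows that
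$$
\begin{aligned}
\langle\nabla\phi_s(x),e-be^\perp\rangle
&\ge\frac{L+\mu}2(\rho'-b\Delta)-\frac{L-\mu}2\Big(\rho'+\frac{\Delta^2}{2\rho'}\Big)\Big(1+\frac{b^2}2\Big)\\
&\ge\mu\Big[\rho'\Big(1-\frac{\kappa b^2}4\Big)-\kappa b\Delta-\frac{3\kappa\Delta^2}{4\rho'}\Big]\\
&\ge\mu\Big[\frac{\gamma\rho}2-3\sqrt\kappa\Delta\Big]\ \ge\ \frac{\mu\gamma\rho}4\ \ge\ \frac{\mu\rho}{8\sqrt\kappa}.
\end{aligned}
$$
The last line uses $1-\kappa b^2/4\ge1-(1-\gamma)^2\ge\gamma$ and then the definition of $\gamma$. On the other hand,
$$
L\tau\rho(1+b^2)\le5L\tau\rho=\frac{\mu\rho}{8\sqrt\kappa}.
$$
Multiplying both bounds by $\tau\rho$ gives (2).

**Step 2: Turning ends within this range.** We have $x_{k+1}-x^*=\rho_k\big((1-\tau)e+\tau b_ke^\perp\big)$. Hence $(1-\tau)\rho_k\le\rho_{k+1}\le\rho_k$, and
$$
\alpha_k-\alpha_{k+1}=\arctan\frac{\tau b_k}{1-\tau}\ge\tau b_k .
$$
Here we used $\arctan a\ge a/(1+a^2)$ and $\tau b_k^2\le1-\tau$.

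Let $n=\lceil(\alpha\sqrt\kappa/2+2)/\tau\rceil\le113\kappa^2$. Then
$$
(1-\tau)^{-n}\le e^{n\tau/(1-\tau)}\le e^{\alpha\sqrt\kappa/2+2.1}.
$$
Since $24e^{2.1}<200$, induction gives $\rho_k\ge24\sqrt\kappa\Delta(1-\tau)^{k-n}$ for every turning iterate with $k\le n$.

Suppose that turning has not ended after $n$ steps. Then $b_k=2(1-\gamma_k)/\sqrt\kappa$ for all $k<n$, because the other choice of $b_k$ gives $\alpha_{k+1}=0$. Moreover,
$$
\sum_{k<n}\gamma_k\le\frac n{2\sqrt\kappa}+\frac12\sum_{k<n}(1-\tau)^{n-k}\le\frac n{2\sqrt\kappa}+\frac1{2\tau}.
$$
The total angle turned is therefore at least
$$
\frac2{\sqrt\kappa}\Big[n\tau\Big(1-\frac1{2\sqrt\kappa}\Big)-\frac12\Big]\ge\frac2{\sqrt\kappa}\Big[\frac{\alpha\sqrt\kappa}2+\frac12-\frac\alpha4\Big]>\alpha,
$$
which is a contradiction.

**Step 3: Landing.** At $x=x^*+\rho v$, strong convexity and $v\in V(x^*)$ give $\langle\nabla\phi_s(x),v\rangle\ge\mu\rho$. Thus $h=\rho v/\kappa$ satisfies (2), and each step multiplies $\rho$ by $1-1/\kappa$. By Lemma 1, the polygon together with its limit $x^*$ is a descent path. ∎

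### A.4 Proof of Theorem 4

We use two convex sets whose boundaries cross repeatedly. Staying close to one set forces the path into the other, which then confines it at a smaller scale.

**Construction.** Let $\varepsilon=\sqrt{12/(\kappa-1)}$ and $J=\lfloor1/(8\varepsilon)\rfloor\ge1$. For $1\le j\le J$, put
$$
\rho_j=8J\cdot4^{J-j},\qquad \ell_j(t,z)=\|z\|-8\varepsilon jt-\varepsilon\rho_j .
$$
Each $\ell_j$ is convex and $\sqrt2$-Lipschitz. Define
$$
Z_1=\bigcap_{J-j\text{ even}}\{\ell_j\le0\},\qquad Z_2=\{t\ge0\}\cap\bigcap_{J-j\text{ odd}}\{\ell_j\le0\}.
$$
The point $c_1=(-1,0)$ lies in $Z_1$ because $8j\le\rho_j$, and $c_2=0$ lies in $Z_2$. Set
$$
\phi_s(x)=\tfrac12\|x-c_s\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(x,Z_s),\qquad x_0=(\rho_1,0).
$$
Then $\mathcal P=\mathcal P_0$.

We have $J\ge1/(16\varepsilon)$, $J+1\ge\sqrt{(\kappa-1)/768}$, and $\log4/\sqrt{768}>1/20$. These give
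$$
\rho_1=\tfrac J2\,4^{J+1}\ge\tfrac1{120}\sqrt\kappa\,e^{\sqrt\kappa/20},\qquad \tfrac12\rho_J^2=32J^2\ge\tfrac{\kappa-1}{96}\ge\eta .
$$

**Confinement.** Consider an $\eta$-descent path that reaches $\{t<0\}$. Let $x^{(j)}=(\rho_j,z^{(j)})$ be its first point with $t=\rho_j$. We show by induction that
$$
\|z^{(j)}\|\le8\varepsilon j\rho_j. \tag{3}
$$
This holds for $j=1$. Assume it for $j$, and let $Z_s$ be the set whose definition involves $\ell_j$. For every $i$ with $j-i$ even,
$$
\ell_i(x^{(j)})\le\varepsilon\rho_j\big(8(j-i)-4^{j-i}\big)\le0 .
$$
Hence $x^{(j)}\in Z_s$. Since $8\varepsilon j\le1$, we obtain
$$
\phi_s(x^{(j)})\le\tfrac12\big((\rho_j+1)^2+\rho_j^2\big)\le\tfrac52\rho_j^2.
$$
Every later point $x$ therefore has $\phi_s(x)\le3\rho_j^2$, and so $\ell_j(x)\le\sqrt2\operatorname{dist}(x,Z_s)\le\varepsilon\rho_j$. In other words,
$$
\|z\|\le8\varepsilon jt+2\varepsilon\rho_j\qquad\text{at all points after }x^{(j)}. \tag{4}
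$$
Taking $t=\rho_{j+1}=\rho_j/4$ proves (3) for $j+1$.

**Conclusion.** At the first point with $t=0$, inequality (4) with $j=J$ gives $\|z\|\le2\varepsilon\rho_J\le2$. This point lies in $Z_2$, because $\rho_i\ge4\rho_J$ for $i<J$. Thus $\phi_2\le2$ there.

At any later point with $t<0$, we have $\operatorname{dist}(x,Z_2)\ge|t|$. Hence $\kappa t^2/2\le\phi_2(x)\le2+\eta$. ∎

### A.5 Proof of Theorem 5

**Construction.** Since $m\ge120$, we have $\xi\le1/2$. Put
$$
A=\sqrt{\kappa-1},\qquad \omega=\arcsin\frac1A,\qquad \sigma=\omega-\arcsin\frac{1-\xi}A,\qquad \nu=\frac\xi2-\xi^3 .
$$
These satisfy
$$
\frac\xi4\le\nu\le\frac14,\qquad \omega\le\frac1{\sqrt{\kappa-2}},\qquad \sigma\le\frac\xi{\sqrt{\kappa-2}}\le\frac{1.16\,\xi}A. \tag{5}
$$
Let $\theta(x)$ be the angle between $x$ and the positive $t$-axis. For $0\le a\le\pi/2$, let $\Gamma(a)$ be the closed convex cone $\{\theta\le a\}\cup\{0\}$. Set
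$$
J=\Big\lfloor\frac{\pi/2-\omega}\sigma\Big\rfloor,\qquad \theta_j=\frac\pi2-j\sigma,\qquad \rho_j=\frac{\sqrt\kappa}2e^{j\nu}.
$$
For $0\le j<J$, define the convex set
$$
C_j=\{x:\operatorname{dist}(x,\Gamma(\theta_j-\omega))\le\xi^3\rho_j/A\}.
$$
For $1\le s\le m$, let $Z_s$ be the intersection of the $C_j$ with $j\equiv s\pmod m$, or $\mathbb R^p$ if there are none. The objectives are
$$
\phi_s=\tfrac12\|x\|^2+\tfrac{A^2}2\operatorname{dist}^2(x,Z_s)\quad(s\le m),
$$
$$
\phi_{m+1}=\tfrac\kappa2t^2+\tfrac12\|z\|^2,\qquad \phi_{m+2}=\tfrac12(t+1)^2+\tfrac12\|z\|^2 .
$$
Again $\mathcal P=\mathcal P_0$.

**The starting point.** Say that $x$ is *at stage $j$* if $\theta(x)\le\theta_j$ and $\|x\|\le\rho_j$. Let $j_0=\min\{J,\lfloor\alpha/\sigma\rfloor\}$. Then $j_0\ge\max\{\alpha-\omega,0\}/\sigma-1$, and (5) gives
$$
j_0\nu\ge(1-2\xi^2)\frac{\alpha\sqrt{\kappa-2}}2-\frac34\ge(1-2\xi^2)\frac{\alpha\sqrt\kappa}2-1.15 .
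$$
Since $2e^{1.15}<7$, the point $x_0$ is at stage $j_0$, unless it is the origin.

Consider a descent path that meets $\{t=0\}$, stopped at the first such point. It suffices to show that this point has norm at most $\rho_0$. Indeed, $\phi_{m+1}\le\kappa/8$ from then on, which forces $|t|\le1/2$.

If this point is the origin, we are done. Otherwise $\theta$ is continuous along the stopped path and ends at $\pi/2$.

**From stage $j+1$ to stage $j$.** Let $x$ be a point of the path at stage $j+1$, and let $x'$ be the first later point with $\theta(x')=\theta_j$. Choose $s\le m$ with $s\equiv j\pmod m$. Let $y$ be the projection of $x$ onto $\Gamma(\theta_j-\omega)$. Then
$$
\|y\|\le\rho_{j+1},\qquad \|x-y\|\le\rho_{j+1}\sin(\omega-\sigma)=\rho_{j+1}(1-\xi)/A .
$$
We claim that $y\in Z_s$. For $i\le j$, the cone defining $C_i$ contains $y$. For $i=j+lm$ with $l\ge1$,
$$
\operatorname{dist}(y,\Gamma(\theta_i-\omega))\le\rho_{j+1}\,lm\sigma\le\frac{2lm\xi\rho_j}A\le\frac{\xi^3m^{3l}\rho_j}A\le\frac{\xi^3\rho_i}A .
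$$
The last two inequalities use $\xi\ge12/m$ and $m\nu\ge3\log m$. This proves the claim.

We now use the elementary bounds
$$
e^{-a}\le\tfrac12\big(1+(1-a)^2\big)\le e^{-a+a^3}\qquad(0\le a\le1).
$$
The upper bound gives
$$
\phi_s(x)\le\tfrac12\rho_{j+1}^2\big(1+(1-\xi)^2\big)\le\rho_j^2e^{2\nu-\xi+\xi^3}=\rho_j^2e^{-\xi^3}.
$$
Suppose that $\|x'\|>\rho_j$. Then
$$
\operatorname{dist}(x',Z_s)\ge\operatorname{dist}(x',C_j)\ge\|x'\|\sin\omega-\xi^3\rho_j/A>(1-\xi^3)\rho_j/A.
$$
Consequently,
$$
\phi_s(x')>\tfrac12\rho_j^2\big(1+(1-\xi^3)^2\big)\ge\rho_j^2e^{-\xi^3}\ge\phi_s(x),
$$
which contradicts descent. So $x'$ is at stage $j$. Induction down to $j=0$ completes the proof. ∎

### A.6 Proof of Corollary 6

For $p<S$, take $\phi_s=\frac12\|x-c_s\|^2$ with $\mathcal P=\operatorname{conv}\{c_s\}$ of full dimension. A descent path that starts outside $\mathcal P$ first meets it at a boundary point. That point is the unique minimizer of a convex combination of the objectives, so the path cannot leave it. No interior point is reachable.

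For $2\le S\le p$, the upper bound is Theorem 3 with $\alpha\le\pi/2$. The lower bounds follow from Theorem 4, with objectives repeated, and from Theorem 5 with $\alpha=\pi/2$. The cases $S<122$ are absorbed by $C$.

The cases $\kappa<769$ are absorbed by $c$, because $R\ge1$ always holds. To see this, take $\frac12\|x-c_s\|^2$ with $c_1=(-1,0)$ and $c_2=0$. Then $c_1$ is not reachable from $(\rho,0)$ for $0<\rho<1$.

Finally, $\sqrt\kappa\log^2S/S^2=O(1)$ when $S\ge\kappa^{1/4}\log\kappa$. ∎

### A.7 Proof of Theorem 7

Let $v$ be uniform on the unit sphere of $\mathbb R^{p-1}$. Let $Z_v$ be the convex hull of the unit ball and the point $\sqrt\kappa\,v$. Set
$$
\phi_1=\tfrac12(t+1)^2+\tfrac12\|z\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(z,Z_v),\qquad \phi_2=\tfrac\kappa2t^2+\tfrac12\|z\|^2 .
$$
Both are minimized over $z$ at $z=0$, so $\mathcal P=\mathcal P_0$. We use the bilevel realization of Section 3, in which $g$ does not depend on $v$.

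**Reachability.** Fix $t^*\in[-1,0]$. We use only points $z=wv$ with $0\le w\le\sqrt\kappa$, where the distance term vanishes. The path has three pieces:

1. Follow $t^2+w^2=\kappa$ from $t=\sqrt\kappa$ to $t=0$. Both $2\phi_1=\kappa+2t+1$ and $2\phi_2=\kappa+(\kappa-1)t^2$ decrease.
2. Follow $\kappa t^2+w^2=\kappa$ to $t=t^*$. Here $\phi_2$ is constant and $\phi_1$ decreases.
3. Decrease $w$ to $0$.

**Hardness.** On the open set $\{\|z\|<1\}\cup\{\langle z,v\rangle<\|z\|/\sqrt\kappa\}$, we have
$$
\operatorname{dist}(z,Z_v)=(\|z\|-1)_+ . \tag{6}
$$
Indeed, if $\|z\|>1$ in this set, then $Z_v$ lies in the half-space $\{y:\langle y,z\rangle\le\|z\|\}$, so the projection of $z$ is $z/\|z\|$.

Fix the algorithm's random seed and run it with $Z_v$ replaced by the unit ball. Record its $N$ query points and the first point, if any, at which its output path meets $\{t=0\}$. These points do not depend on $v$.

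For a fixed $z\ne0$, the event $\langle z,v\rangle\ge\|z\|/\sqrt\kappa$ has probability at most $e^{-(p-1)/(2\kappa)}$ (Ball 1997, Lemma 2.2). Hence, except with probability $(N+1)e^{-(p-1)/(2\kappa)}$, identity (6) holds near every recorded point. In that case, the algorithm receives the same answers on the true instance and outputs the same path.

Suppose this path is a descent path from $x_0$ that meets $\{t=0\}$. At the recorded crossing,
$$
1+\kappa(\|z\|-1)_+^2\le2\phi_1\le(\sqrt\kappa+1)^2\le1+3\kappa .
$$
Thus $\|z\|\le3$ there. At all later points, $\kappa t^2\le2\phi_2\le9$. ∎

### A.8 Proof of Proposition 8

If $\Delta=0$, the straight segment to the common minimizer is a descent path. Assume therefore that $\Delta>0$.

**(a)** We may assume $p>\kappa S$. Let $\Pi$ be the projection onto $V(x^*)^\perp$, which has dimension less than $S$. Then $\mathbb E\|\Pi(x_0-\bar x)\|^2\le\rho^2S/p$. By Markov's inequality, $\|\Pi(x_0-\bar x)\|\le\rho/\sqrt\kappa$ with probability at least $1-\kappa S/p$. On this event,
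$$
\sin\alpha\le\frac{\rho/\sqrt\kappa+\Delta}{\rho-\Delta}\le\frac{1.005}{\sqrt\kappa}.
$$
Since $\alpha\le\frac\pi2\sin\alpha$, we get $200e^{\alpha\sqrt\kappa/2}\le200e^{0.79}<499$. As $\|x_0-x^*\|\ge499\sqrt\kappa\Delta$, Theorem 3 applies.

**(b)** Rescale so that $\mu=\Delta=1$. Let $H_s$ be the Hessian of $\phi_s$. Fix $x^*\in\mathcal P$ and write $x_0=x^*+\rho e$ with $\|e\|=1$. Since $p\ge2S$, there is a unit vector $v\in V(x^*)$ orthogonal to every $H_se$. For $\psi\ge0$,
$$
\phi_s\big(x^*+te+\sqrt{2\psi}\,v\big)=\phi_s(x^*)+g_st+\tfrac12a_st^2+b_s\psi .
$$
Here $a_s=e^\top H_se$ and $b_s=v^\top H_sv$ lie in $[1,\kappa]$. By Cauchy–Schwarz, $g_s=e^\top H_s(x^*-c_s)$ satisfies $|g_s|\le\sqrt{a_s\kappa}$.

Define $\psi(t)$ by $\psi(0)=0$ and $\psi'(t)=2\kappa/(1+t)$ on $[0,2\sqrt\kappa]$. After that, let $\psi'(t)=-t/(2\kappa)$ until $\psi$ vanishes, and keep $\psi=0$ from then on. On the first interval,
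$$
-g_s-a_st\le\min\{\kappa,\kappa/(4t)\}\le b_s\psi'(t).
$$
For $t\ge2\sqrt\kappa$,
$$
g_s+a_st\ge t/2\ge-b_s\psi'(t).
$$
Thus every objective is nondecreasing in $t$ along the curve. The function $\psi$ vanishes when
$$
t^2=4\kappa+8\kappa^2\log(1+2\sqrt\kappa)\le16\kappa^2\log(3\kappa)\le\rho^2 .
$$
So the curve passes through $x_0$ at $t=\rho$, and its reversal is a descent path to $x^*$.

For the last claim, take
$$
\phi_1=\tfrac12(t+1)^2+\tfrac\kappa2\|z\|^2,\qquad \phi_2=\tfrac\kappa2t^2+\tfrac12\|z\|^2,\qquad x_0=(\kappa-1,0).
$$
When a descent path crosses $t=0$, monotonicity of $\phi_1$ gives $1+\kappa\|z\|^2\le\kappa^2$. At that point $\phi_2<\kappa/2=\phi_2(-1,0)$, so $(-1,0)$ is not reachable. ∎
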